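# An Upper Bound Theorem for Zero-Sum Games and the Worst Case of Randomized Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player who solves a sampled subgame of a generic matrix game ends up playing the solution of a square, completely mixed subgame, called a *kernel*. We bound the number of $k\times k$ kernels of an arbitrary real $M\times N$ game. When $|M-N|\le1$, a single matrix attains the bound for all $k$. For every other shape the bound is attained up to a factor of $(k+1)/2$. The case $k=\min(M,N)$ is McMullen's bound on the number of vertices of a simple polytope. It follows that the largest possible number of distinct values among the subgames of an $N\times N$ game is exactly $(\varphi^N-\varphi^{-N})^2$, where $\varphi$ is the golden ratio. The same inequality identifies the worst $N\times N$ game for the sampled security policy algorithm, under uniform sampling and with ties broken by perturbation: for all sample sizes at once, a cotangent matrix stochastically maximizes the number of columns that beat the sampled value. We also obtain the optimal guarantee for that algorithm that is independent of the game size, and bounds for linear programs and tournaments.

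*Keywords:* Zero-sum games, Randomized algorithms, Upper bound theorem, Scenario approach

## 1. Introduction

When a zero-sum game is too large to solve, a player can draw some rows and columns at random and solve the resulting subgame. Bopardikar et al. (2013) called this the *sampled security policy* (SSP) algorithm and showed that it protects the player against an opponent who also samples. If the player draws $m$ rows and the opponent draws $n_2$ columns, then about $(m+1)n_2/\delta$ columns from the opponent's distribution give confidence $1-\delta$, whatever the payoffs.

Their argument freezes the sampled rows and treats the columns as random constraints of a convex program. It gives a sufficient condition and does not reveal which games are hard. We address the question that this leaves: *among all games of a given size, which is the worst for sampling, and how bad is it?*

Behind this question lies a counting problem. In a generic game, the solution of every subgame is the solution of a square, completely mixed subgame, its *kernel*. Kernels are therefore the possible outputs of sampling. An $N\times N$ game has almost $4^N$ subgames. We show that it has at most $(\varphi^N-\varphi^{-N})^2\approx2.618^N$ kernels, where $\varphi=(1+\sqrt5)/2$, and that this number is attained by the matrix

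$$
(C_N)_{ij}=\cot\frac{(2j-2i+1)\pi}{2N},\qquad 1\le i,j\le N. \tag{1}
$$

The same matrix is the worst $N\times N$ game for the SSP algorithm under uniform sampling. Up to scaling and relabeling, $C_3$ is rock–paper–scissors.

### Related Work

The description of saddle points by square submatrices goes back to Kaplansky (1945), Shapley and Snow (1950) and Bohnenblust et al. (1950). Much is known about games with random payoffs [cf. Jonasson (2004); Brandl (2017); Cosson and Massoulié (2026); Zhou (2026)]. The closest of these results is due to Roberts (2006), who found the exact law of the kernel size for independent Cauchy entries. His formula gives $2.25^{N+o(N)}$ kernels on average in an $N\times N$ game. In the other direction, applying the upper bound theorem of McMullen (1970) separately to each set of columns gives a bound of about $3.23^N$. We are not aware of an earlier determination of the maximum or of its growth rate.

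Campi and Garatti (2008) found the exact worst-case law of the violation probability for convex programs with sampled constraints. Calafiore (2026) gives sharp bounds for LP-type decision rules, including sampling without replacement. In these results only the constraints are sampled. The SSP algorithm also samples the decision variables, and this changes the worst case.

Two ingredients of our proof are borrowed. Counting subproblems by their optimal basis and its violators is the method of Clarkson (1993), Gärtner and Welzl (2001) and Campi and Garatti (2008). Its connection with the upper bound theorem appears in Clarkson (1993) and Wagner and Welzl (2001). Bounding a sequence from both of its ends is the pattern of McMullen's argument for the $h$-vector. What we add is a family of two-dimensional arrays, one for each kernel size, that takes the place of the $h$-vector for a game, together with the extremal games.

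### Contributions

First, we bound the number of $k\times k$ kernels of every real $M\times N$ matrix (Theorem 3.1). This generalizes the upper bound theorem for the vertices of a simple polytope.

Second, we show that the bound is attained when $|M-N|\le1$ or $k\in\{1,2,\min(M,N)\}$, and is within a factor of $(k+1)/2$ of the maximum in all other cases (Theorems 4.1 and 4.3). This bounds the number of distinct values of the subgames of a game, and of the subprograms of a linear program (Corollary 4.4).

Third, we find the exact worst case of the SSP algorithm when $|M-N|\le1$, sampling is uniform and ties are broken by perturbation (Theorem 5.1). Letting the size grow gives the optimal guarantee that holds for all finite games and all sampling distributions (Corollary 5.2).

Fourth, we solve the counting problem exactly for symmetric games of every order. In particular, we determine the largest possible number of regular subtournaments of each size in a tournament (Theorem 6.1).

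### Organization

Section 2 defines kernels and states the algorithm. Section 3 proves the upper bound, and Section 4 constructs extremal games. Section 5 derives the probabilistic guarantees. Section 6 treats symmetric games. Two elementary proofs are deferred to the Appendix.

## 2. Problem Formulation

Let $A$ be a real $M\times N$ matrix. Player $\mathsf P_1$ picks a row and minimizes, and player $\mathsf P_2$ picks a column and maximizes. Nonempty sets $I$ of rows and $J$ of columns define a *subgame* $A_{IJ}$. We regard its mixed policies as probability vectors $y\in\mathbb R^M$ and $z\in\mathbb R^N$ supported in $I$ and $J$. They form a *saddle point* with *value* $v$ if

$$
(y'A)_j\le v\le (Az)_i\qquad\text{for all } i\in I,\ j\in J .
$$

In that case $y$ and $z$ are *security policies* of the subgame. We write $\mathbf 1$ for a vector of ones, and we set $\binom xj=0$ when $j<0$ or $j>x$.

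**Definition 1 (Kernel).** A subgame $A_{IJ}$ is a *kernel* if it has exactly one saddle point $(y,z)$, and $y$ and $z$ have supports $I$ and $J$. The number of $k\times k$ kernels of $A$ is denoted by $f_k(A)$.

**Definition 2 (Generic matrix).** The matrix $A$ is *generic* if $[A_{IJ}\ \ \mathbf 1]$ is nonsingular whenever $|I|=|J|+1$, and $[A_{IJ}'\ \ \mathbf 1]$ is nonsingular whenever $|J|=|I|+1$.

These determinants are nonzero polynomials in the entries. Generic matrices thus form an open dense set whose complement has measure zero. The next lemma is classical, and the Appendix contains a proof.

**Lemma 2.1.** *(i) Every subgame of a generic matrix has a unique saddle point. Its two supports have equal size and form a kernel, which we call the kernel of that subgame.*

*(ii) A kernel of an arbitrary matrix is a kernel of every sufficiently close generic matrix. In particular, kernels are square.* □

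Let $B$ be a $k\times k$ kernel of a generic matrix, with saddle point $(y,z)$ and value $v$. Row $i$ *violates* $B$ if $(Az)_i<v$, and column $j$ *violates* $B$ if $(y'A)_j>v$. Let $a(B)$ and $b(B)$ be the numbers of violating rows and columns. Then

$$
p(B)=M-k-a(B),\qquad q(B)=N-k-b(B)
$$

count the rows and columns outside $B$ that do not violate it.

By uniqueness of saddle points, a subgame has kernel $B$ exactly when it contains $B$ and contains no violator of $B$. The number of $m\times n$ subgames with kernel $B$ is therefore

$$
\binom{p(B)}{m-k}\binom{q(B)}{n-k}. \tag{2}
$$

We study the algorithm of Bopardikar et al. (2013) in the following form.

> **Algorithm 1 [SSP Algorithm]**
>
> 1. $\mathsf P_1$ draws a set $I$ of rows and, independently, a set $J$ of columns.
> 2. $\mathsf P_1$ computes the value $v^*$ and a security policy $y^*$ of $A_{IJ}$, breaking ties as in Remark 2.2.
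> 3. $\mathsf P_1$ plays $y^*$ in the full game.

A column $j$ *beats the sampled value* if $(y^{*\prime}A)_j>v^*$. We denote the number of such columns by $X$. For a generic matrix, $X=b(B)$, where $B$ is the kernel of $A_{IJ}$.

**Remark 2.2 (Ties).** Fix a generic matrix $W$ independently of the sample. Independent Gaussian entries will do, and they can be generated as needed. Then $A+\eta W$ is generic for all small $\eta>0$, since each determinant in Definition 2 is a polynomial in $\eta$ with nonzero leading coefficient. Take $y^*$ to be the limit, as $\eta\downarrow0$, of the security policy of $(A+\eta W)_{IJ}$. The limit exists because this policy is a bounded semialgebraic function of $\eta$, and it is a security policy of $A_{IJ}$.

A column that beats the sampled value for $A$ also does so for $A+\eta W$ when $\eta$ is small. There are finitely many subgames, so one $\eta$ serves for all of them. Upper bounds on violations therefore need to be proved only for generic matrices.

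This rule replaces the minimum-norm rule of Bopardikar et al. (2013). The two agree whenever the security policy is unique. We make no claim about the minimum-norm rule in other cases. □

## 3. Bounds on the Number of Kernels

Let $u_k(p)=\binom{p+k-1}{k-1}$, the coefficient of $s^p$ in $(1-s)^{-k}$. For $1\le k\le\min(M,N)$, $0\le p\le M-k$ and $0\le q\le N-k$, define

$$
r_k^*(p,q)=\min\big\{u_k(p)\,u_k(q),\ \ u_k(M-k-p)\,u_k(N-k-q)\big\}. \tag{3}
$$

**Theorem 3.1 (Upper bound theorem for games).** *For every real $M\times N$ matrix $A$ and every $1\le k\le\min(M,N)$,*

$$
f_k(A)\ \le\ F_k(M,N):=\sum_{p=0}^{M-k}\sum_{q=0}^{N-k}r_k^*(p,q).
$$

□

The one-dimensional counterpart of this sum is

$$
U_k(M):=\sum_{p=0}^{M-k}\min\{u_k(p),u_k(M-k-p)\}
=\binom{\lfloor (M+k)/2\rfloor}{k}+\binom{\lfloor (M+k-1)/2\rfloor}{k}. \tag{4}
$$

This is McMullen's bound on the number of vertices of a polytope of dimension $M-k$ with $M$ facets.

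**Remark 3.2 (Polytopes).** For $M\ge N$ we have $F_N(M,N)=U_N(M)$, and Theorem 3.1 contains McMullen's bound for simple polytopes. In suitably scaled slack coordinates, a simple polytope of dimension $M-N$ with $M$ facets is

$$
\{y\ge0:\ \mathbf 1'y=1,\ y'D=0\}
$$

for some $M\times(N-1)$ matrix $D$. Put $A=[D\ \ {-D\mathbf 1}]$.

A vertex $y$ is supported on $N$ rows. In the subgame formed by these rows and all columns, $y$ and the uniform policy form a saddle point of value zero. By complementary slackness, every security policy of $\mathsf P_1$ in this subgame lies in the polytope, and so equals the vertex $y$. The subgame thus has rank $N-1$, which makes the security policy of $\mathsf P_2$ unique as well. Distinct vertices therefore give distinct $N\times N$ kernels. □

We prove a finer statement, which is also needed in Section 5. For generic $A$, put $w=(1-s)(1-t)$ and define

$$
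H_k(s,t)=\sum_{B\text{ of size }k}s^{p(B)}t^{q(B)},\qquad
R_k(s,t)=\sum_{l\ge k}w^{\,l-k}H_l(s,t).
$$

Both polynomials have degree at most $M-k$ in $s$ and at most $N-k$ in $t$. Let $r_k(p,q)$ be the coefficient of $s^pt^q$ in $R_k$. These coefficients may be negative.

**Lemma 3.3.** *For generic $A$, we have $r_k(p,q)\le r_k^*(p,q)$ for all $k,p,q$ as in (3).* □

*Proof of Lemma 3.3:* Give each $m\times n$ subgame the weight $(s-1)^m(t-1)^n$. The total weight of all subgames is $(s^M-1)(t^N-1)$. By (2), the subgames that have a given kernel $B$ of size $k$ have total weight $w^ks^{p(B)}t^{q(B)}$. Hence

$$
\sum_{k\ge1}w^kH_k=(1-s^M)(1-t^N). \tag{5}
$$

Dividing (5) by $w$ and using the definition of $R_k$, we obtain

$$
R_1=\sum_{p=0}^{M-1}\sum_{q=0}^{N-1}s^pt^q,\qquad R_k=H_k+wR_{k+1}. \tag{6}
$$

Write $\preceq$ for coefficientwise inequality of formal power series. The series $w^{-1}=\sum_{p,q\ge0}s^pt^q$ has nonnegative coefficients, so multiplication by it preserves $\preceq$. We have $R_1\preceq w^{-1}$. Since $H_k\succeq0$, we also have

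$$
R_{k+1}=w^{-1}(R_k-H_k)\preceq w^{-1}R_k .
$$

By induction $R_k\preceq w^{-k}$, that is, $r_k(p,q)\le u_k(p)u_k(q)$.

Now reverse the polynomials:

$$
\widetilde R_k=s^{M-k}t^{N-k}R_k(1/s,1/t),\qquad
\widetilde H_k=s^{M-k}t^{N-k}H_k(1/s,1/t)=\sum_{B\text{ of size }k}s^{a(B)}t^{b(B)} .
$$

Because $st\,w(1/s,1/t)=w(s,t)$ and $\widetilde R_1=R_1$, the reversed polynomials satisfy (6) as well. The same induction gives $\widetilde R_k\preceq w^{-k}$. This says that $r_k(p,q)\le u_k(M-k-p)u_k(N-k-q)$. ■

*Proof of Theorem 3.1:* By Lemma 2.1(ii) we may assume that $A$ is generic. Since $w(1,1)=0$,

$$
f_k(A)=H_k(1,1)=R_k(1,1)=\sum_{p,q}r_k(p,q).
$$

Now apply Lemma 3.3. ■

## 4. Extremal Games

### 4.1. Square and Nearly Square Games

**Theorem 4.1 (Simultaneous equality).** *If $|M-N|\le1$, there is a generic $M\times N$ matrix with $r_k=r_k^*$, and hence $f_k=F_k(M,N)$, for all $1\le k\le\min(M,N)$. For $M=N$ one can take the matrix $C_N$ in (1), and*

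$$
F_k(N,N)=\frac Nk\binom{N+k-1}{2k-1}. \tag{7}
$$

□

The proof rests on a description of the kernels of cotangent matrices. Place the rows and columns at pairwise distinct points $\alpha_1,\dots,\alpha_M,\beta_1,\dots,\beta_N$ of the oriented circle $\mathbb R/\pi\mathbb Z$.

**Lemma 4.2.** *The matrix $A_{ij}=\cot(\beta_j-\alpha_i)$ is generic. Its kernels are exactly the subgames whose rows and columns alternate around the circle. For a kernel $B$, consider the open arcs that lead from each row of $B$ to the next column of $B$. Together these arcs contain exactly $p(B)$ rows and $b(B)$ columns.* □

*Proof of Lemma 4.2:* Let $I$ be a set of $k$ rows. For a nonzero pair $(y,v)\in\mathbb R^I\times\mathbb R$, put

$$
g(\theta)=\sum_{i\in I}y_i\cot(\theta-\alpha_i),\qquad
Q(\theta)=(g(\theta)-v)\prod_{i\in I}\sin(\theta-\alpha_i).
$$

Then $Q$ is a nonzero homogeneous polynomial of degree $k$ in $\cos\theta$ and $\sin\theta$. It has at most $k$ zeros on the circle, counted with multiplicity. So $g$ cannot equal $v$ at $k+1$ columns. Together with the same argument for rows, this proves that $A$ is generic.

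Suppose that $A_{IJ}$ is a kernel with saddle point $(y,z)$ and value $v$. Between consecutive rows of $I$, the function $g$ decreases strictly from $+\infty$ to $-\infty$, so it takes the value $v$ exactly once. These $k$ points must be the columns of $J$. Thus $I$ and $J$ alternate, and the columns with $g>v$ are those in the stated arcs.

Likewise, $\sum_{j\in J}z_j\cot(\beta_j-\theta)$ increases from $-\infty$ to $+\infty$ between consecutive columns of $J$, and it equals $v$ at the rows of $I$. The non-violating rows outside $I$ are therefore those in the same arcs.

Conversely, suppose that $I$ and $J$ alternate. The $k$ equations $g(\beta_j)=v$, $j\in J$, have a nonzero solution $(y,v)$. The polynomial $Q$ has simple zeros at these columns and no other zeros. In particular $Q(\alpha_i)\ne0$, so $y_i\neq0$ for all $i\in I$.

Between two consecutive rows $i$ and $i'$ of $I$, the function $g-v$ changes sign exactly once. It starts with the sign of $y_i$ and ends with the sign of $-y_{i'}$. Hence all $y_i$ have the same sign, and $y$ can be scaled to a probability vector with support $I$ that equalizes the columns of $J$. In the same way we find $z$ with support $J$ that equalizes the rows of $I$. The pair $(y,z)$ is a saddle point, and it is unique by Lemma 2.1. ■

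*Proof of Theorem 4.1:* The matrix $C_N$ corresponds to $2N$ points at which rows and columns alternate. Every open arc from a row to a column contains equally many rows and columns. Each kernel of size $k$ therefore satisfies $p=b$, and so

$$
p+q=a+b=N-k. \tag{8}
$$

A kernel with one marked row is determined by that row and by the number of row–column pairs inside each of its $2k$ arcs. The number of kernels of size $k$ with a given $b$ is thus

$$
\frac Nk\,u_k(b)\,u_k(N-k-b). \tag{9}
$$

Summing over $b$ gives the right-hand side of (7).

For $M=N+1$, delete one column of $C_{N+1}$. By (8), both this matrix and $C_N$ have the property that every kernel of size $l$ satisfies $p+q\ge N-l$ and $a+b\ge N-l$. From (5),

$$
R_k=w^{-k}(1-s^M)(1-t^N)-\sum_{l<k}w^{\,l-k}H_l. \tag{10}
$$

The last sum has no term of total degree at most $N-k$. Hence $r_k(p,q)=u_k(p)u_k(q)$ whenever $p+q\le N-k$. The reversed polynomials show in the same way that $r_k(p,q)$ equals the second product in (3) whenever $(M-k-p)+(N-k-q)\le N-k$.

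Since $M\le N+1$, every pair $(p,q)$ satisfies at least one of these two conditions. Thus $r_k\ge r_k^*$, and Lemma 3.3 gives equality. The case $N=M+1$ follows on replacing $A$ by $-A'$. ■

### 4.2. Games of Arbitrary Shape

**Theorem 4.3 (All shapes).** *For all $M,N$ and $1\le k\le\min(M,N)$, the matrix $A_{ij}=(-1)^{i+j}/(i+j)$ satisfies $f_k(A)\ge U_k(M)U_k(N)$, while*

$$
F_k(M,N)\le\sqrt{F_k(M,M)\,F_k(N,N)}\le\frac{k+1}2\,U_k(M)\,U_k(N). \tag{11}
$$

*For each such $k$ in $\{1,2,\min(M,N)\}$, some matrix attains $F_k(M,N)$ exactly.* □

Thus, up to a factor of $(k+1)/2$, the largest number of kernels is the product of two of McMullen's numbers, one for each player. Applying the polytope theorem to each set of columns gives only $U_k(M)\binom Nk$.

*Proof of Theorem 4.3:* The inequalities (11) are proved in the Appendix.

Call a set $\{i_1<\dots<i_k\}$ *parity-alternating* if consecutive elements have opposite parity. These are the complements of the sets in the evenness condition of Gale (1963). Equivalently, the numbers $i_l-l$ form a nondecreasing sequence in $\{0,\dots,M-k\}$ and all have the same parity. Counting the even and the odd sequences shows that $\{1,\dots,M\}$ has $U_k(M)$ parity-alternating subsets of size $k$.

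All minors of the matrix $T_{ij}=1/(i+j)$ are positive, by Cauchy's determinant formula. If $I$ and $J$ are parity-alternating of size $k$, then $A_{IJ}=\pm\Sigma T_{IJ}\Sigma$, where $\Sigma=\operatorname{diag}(1,-1,1,\dots)$. By Cramer's rule, the entries of $A_{IJ}^{-1}$ are nonzero and all have the same sign. Normalizing $A_{IJ}^{-1}\mathbf 1$ and $(A_{IJ}')^{-1}\mathbf 1$ therefore gives a saddle point with full supports. It is unique by complementary slackness and invertibility. This proves $f_k(A)\ge U_k(M)U_k(N)$.

For $k=1$ and $k=\min(M,N)$, this product equals $F_k(M,N)$.

For $k=2$, apply Lemma 4.2 with $\alpha_i=i\pi/M$ and $\beta_j=(j/N+\sqrt2)\pi$. A $1\times1$ kernel $B$ whose arc has length $\xi\pi$ has $p(B)=\lfloor M\xi\rfloor$ and $q(B)=N-1-\lfloor N\xi\rfloor$. The first quantity is nondecreasing in $\xi$ and the second is nonincreasing. So, for each $(p,q)$, at least one of the following two sets of $1\times1$ kernels is empty:

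$$
\{B:\ p(B)\le p,\ q(B)\le q\},\qquad \{B:\ p(B)>p,\ q(B)>q\}.
$$

By (10) and its reversal, the sizes of these sets are the amounts by which $r_2(p,q)$ falls short of the two products in (3). Hence $r_2=r_2^*$. ■

### 4.3. Values of Subgames and Subprograms

A *subprogram* of a linear program is obtained by deleting some constraints and fixing some variables at zero.

**Corollary 4.4 (Distinct values).** *(i) The subgames of a real $M\times N$ game take at most $(\varphi^M-\varphi^{-M})(\varphi^N-\varphi^{-N})$ distinct values. The same number bounds the total number of kernels. For $M=N$, both bounds are attained.*

*(ii) For any real $M\times N$ matrix $G$ and any vectors $c$ and $h$, the subprograms of $\max\{c'x: Gx\le h,\ x\ge0\}$, in all of which $x\ge0$ is retained, have fewer than $\varphi^{M+N+2}$ distinct finite optimal values. For $M=N$, this is sharp up to a constant factor.* □

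For example, a $10\times10$ game has 1,046,529 subgames, and they take at most 15,125 values.

*Proof of Corollary 4.4:* (i) The right-hand side of (7) equals $\binom{N+k}{2k}+\binom{N+k-1}{2k}$. The sum $\sum_{k\ge0}\binom{N+k}{2k}$ is the Fibonacci number of index $2N+1$. Binet's formula then gives

$$
\sum_{k=1}^NF_k(N,N)=\varphi^{2N}+\varphi^{-2N}-2=(\varphi^N-\varphi^{-N})^2 .
$$

The first inequality in (11) and the Cauchy–Schwarz inequality now bound the total number of kernels. A small generic perturbation keeps distinct values distinct, and afterwards every value is the value of a kernel. This bounds the number of values.

For sharpness, take a neighborhood of $C_N$ in which all matrices are generic and keep all kernels of $C_N$. Consider a kernel with saddle point $(y,z)$ and value $v$, and raise its entry $(i,j)$ by a small $\epsilon>0$. If $\tilde y$ is the new security policy, then playing $z$ against it shows that the new value is at least $v+\epsilon\tilde y_iz_j>v$. Entries outside a kernel do not affect its value. So any two distinct kernels have different values on an open dense subset of the neighborhood. Any matrix in the intersection of these finitely many subsets attains both bounds.

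(ii) Add a row and a column, both with index $0$, to form the game

$$
A_\epsilon=\begin{pmatrix}0&\epsilon\,(c-\sqrt\epsilon\,\mathbf 1)'\\ \epsilon\,(h+\sqrt\epsilon\,\mathbf 1)&-G\end{pmatrix}.
$$

Let a subprogram have finite optimal value $\omega$, with primal and dual solutions $x$ and $\lambda$. Consider the subgame given by its constraints, its variables, row $0$ and column $0$, and let $\epsilon\downarrow0$.

The column weights $(1,\epsilon x)$ yield $\epsilon^2(\omega+o(1))$ against row $0$, and at least $\epsilon^{3/2}$ against the other rows. The row weights $(1,\epsilon\lambda)$ yield $\epsilon^2(\omega+o(1))$ against column $0$, and at most $-\epsilon^{3/2}$ against the other columns. Each weight vector has sum $1+o(1)$, so the subgame has value $\epsilon^2(\omega+o(1))$. For small $\epsilon$, distinct optimal values thus give distinct subgame values, and (i) applies.

For sharpness, add a constant to an extremal game $A$ from (i) so that its entries are positive. The reciprocals of its subgame values are optimal values of subprograms of $\max\{\mathbf 1'x:A'x\le\mathbf 1,\ x\ge0\}$. ■

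## 5. Exact Probabilistic Guarantees

### 5.1. Games of a Given Size

**Theorem 5.1 (Worst game for sampling).** *Let $A$ be a real $M\times N$ matrix, and let $1\le m\le M$ and $1\le n\le N$. Run Algorithm 1 with uniformly random sets of $m$ rows and $n$ columns. Then, for every integer $\tau\ge0$,*

$$
\mathrm P(X>\tau)\le\frac1{\binom Mm\binom Nn}\sum_{k=1}^{\min(m,\,N-\tau)}\binom{N-k-\tau}{n-k+1}\sum_{p=0}^{M-k}\binom p{m-k}\,r_k^*(p,N-k-\tau). \tag{12}
$$

*If $|M-N|\le1$, the matrix of Theorem 4.1 attains equality for all $m$, $n$ and $\tau$. In particular, $C_N$ stochastically maximizes $X$ among all $N\times N$ games. For this matrix,*

$$
\mathrm P(X=b)=\frac1{\binom Nm\binom Nn}\sum_{k=1}^{\min(m,\,n,\,N-b)}\frac Nk\,u_k(b)\,u_k(N-k-b)\binom b{m-k}\binom{N-k-b}{n-k}. \tag{13}
$$

□

The matrix $C_N$ remains the worst $N\times N$ game under uniform sampling with replacement, as one sees by conditioning on the numbers of distinct rows and columns. It also maximizes the probability that an opponent who draws $n_2$ uniform columns finds one that beats the sampled value, because the conditional probability of that event increases with $X$.

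*Proof of Theorem 5.1:* By Remark 2.2 we may assume that $A$ is generic. We show that (12) is an identity when $r_k^*$ is replaced by $r_k$.

For a function $\Psi$ on pairs of nonnegative integers and a polynomial $S=\sum S_{pq}s^pt^q$, write $\langle\Psi,S\rangle=\sum\Psi(p,q)S_{pq}$. Then $\langle\Psi,wS\rangle=\langle\Delta\Psi,S\rangle$, where

$$
\Delta\Psi(p,q)=\Psi(p+1,q+1)-\Psi(p+1,q)-\Psi(p,q+1)+\Psi(p,q).
$$

For $k\ge0$, put $q_k=N-k-\tau$ and

$$
\Psi_k(p,q)=\binom p{m-k}\binom q{n-k}\,\mathbb 1\{q<q_k\}.
$$

By (2), the number of $m\times n$ subgames with $X>\tau$ is $\sum_{k\ge1}\langle\Psi_k,H_k\rangle$.

The function $\Psi_0$ vanishes when $p=0$, $q=0$ or $q=N$. Hence $\langle\Delta\Psi_0,R_1\rangle=\langle\Psi_0,(1-s^M)(1-t^N)\rangle=0$. Substituting $H_k=R_k-wR_{k+1}$ therefore gives

$$
\sum_{k\ge1}\langle\Psi_k,H_k\rangle=\sum_{k\ge1}\langle\Psi_k-\Delta\Psi_{k-1},R_k\rangle .
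$$

Since $q_{k-1}=q_k+1$, Pascal's rule yields

$$
\begin{aligned}
\Delta\Psi_{k-1}(p,q)&=\binom p{m-k}\left[\binom{q+1}{n-k+1}\mathbb 1\{q<q_k\}-\binom q{n-k+1}\mathbb 1\{q\le q_k\}\right]\\
&=\Psi_k(p,q)-\binom p{m-k}\binom q{n-k+1}\mathbb 1\{q=q_k\}.
\end{aligned}
$$

This proves the identity. Every $r_k(p,q)$ appears in it with a nonnegative coefficient, so Lemma 3.3 gives (12), and Theorem 4.1 gives equality. Formula (13) follows from (2), (8) and (9). ■

### 5.2. Guarantees Independent of the Size

Suppose now that $\mathsf P_1$ makes $m$ draws from an arbitrary distribution on the rows and $n$ draws from an arbitrary distribution $\nu$ on the columns. All draws are independent, and repeated rows and columns are merged. Define the *risk*

$$
V=\nu\{j:\ (y^{*\prime}A)_j>v^*\}.
$$

**Corollary 5.2 (Optimal size-independent guarantee).** *For every finite game and all sampling distributions, the risk of Algorithm 1 is stochastically dominated by a $\mathrm{Beta}(m,n)$ variable:*

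$$
\mathrm P(V>x)\le\sum_{i=0}^{m-1}\binom{m+n-1}{i}x^i(1-x)^{m+n-1-i},\qquad 0<x<1. \tag{14}
$$

*If $\mathsf P_2$ makes $n_2$ further independent draws from $\nu$, then the probability that no mixed policy on her columns gives an outcome above $v^*$ is at least*

$$
\prod_{i=0}^{n_2-1}\frac{n+i}{m+n+i}. \tag{15}
$$

*For all fixed $m$, $n$, $n_2$ and $x$, both bounds are approached by uniform sampling from $C_N$ as $N\to\infty$.* □

With the rows held fixed, $(y,v)$ has $m$ degrees of freedom. The bound of Campi and Garatti (2008) is then (14) with $n$ in place of $m+n-1$. Sampling the rows is thus worth exactly $m-1$ additional scenarios. Their bound is vacuous for $m>n$, whereas (14) gives $\mathbb E V\le m/(m+n)$ for all $m$ and $n$.

The event in (15) is the one estimated in the proof of Theorem 3.1 of Bopardikar et al. (2013). For its probability to be at least $1-\delta$ in every game, it is sufficient that $n\ge m(n_2/\delta-1)$, and it is necessary that

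$$
m+n+n_2-1\ \ge\ \frac{m\,n_2}{\ln(1/(1-\delta))}.
$$

Indeed, (15) lies between $1-mn_2/(m+n)$ and $\exp(-mn_2/(m+n+n_2-1))$. For small $\delta$, the order $mn_2/\delta$ of their sample size is therefore unavoidable for this algorithm and this event.

*Proof of Corollary 5.2:* Let $X_N^*$ have the law (13), and fix $m$ and $n$. Write $b=xN$, where $0\le b<N$. For each $k\le\min(m,n)$, the $k$th summand in (13) equals

$$
c_kN^{m+n-1}x^{m-1}(1-x)^{n-1}+O(N^{m+n-2})
$$

uniformly in $b$, with $c_k$ depending only on $k$, $m$ and $n$. Since the probabilities sum to one, $X_N^*/N$ converges in law to $\mathrm{Beta}(m,n)$.

By Remark 2.2 we may assume that $A$ is generic. Draw $L$ rows and $L$ columns independently from the given distributions, and form the $L\times L$ matrix $\widehat A$, keeping repetitions. Run Algorithm 1 on $\widehat A$ with uniformly random sets of $m$ and $n$ indices. Let $\widehat X$ count the columns of $\widehat A$ that beat the sampled value. Theorem 5.1, applied conditionally on $\widehat A$, shows that $\widehat X$ is stochastically dominated by $X_L^*$.

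The selected rows and columns are independent draws from the given distributions. After repetitions are merged, the computed policy is the unique security policy of the corresponding subgame of $A$. Given this sample, $\widehat X$ is binomial with parameters $L-n$ and $V$. Hence $\widehat X/L$ converges in law to $V$, and letting $L\to\infty$ proves (14).

The probability in the second claim is $\mathbb E(1-V)^{n_2}$. By (14) it is at least the corresponding Beta moment, which is (15).

Finally, under uniform sampling from $C_N$ we have $V=X/N$, and the probability of a repeated draw tends to zero. So $V$ converges in law to $\mathrm{Beta}(m,n)$, which proves sharpness. ■

## 6. Example: Symmetric Games and Tournaments

A game is *symmetric* if $A=-A'$. It is then natural to give both players the same set $I$ of policies and to count the *principal* kernels $A_{II}$. Here the method gives the exact answer for every order.

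A *tournament* is a symmetric game whose off-diagonal entries are $\pm1$. It is *regular* if all its row sums are zero.

**Theorem 6.1 (Symmetric games).** *A symmetric $N\times N$ game has no principal kernel of even size, and it has at most $U_k(N)$ principal kernels of each odd size $k\le N$. In particular, a tournament on $N$ vertices has at most $U_k(N)$ regular subtournaments on $k$ vertices. The tournament $A_{ij}=(-1)^{j-i}\operatorname{sgn}(j-i)$ attains both bounds for all odd $k$.* □

For $k=3$, this is the bound of Kendall and Babington Smith (1940) on the number of cyclic triples. For $k=5$, the limiting density $1/16$ was obtained with flag algebras by Coregliano et al. (2019).

*Proof of Theorem 6.1:* In a symmetric game both players have the same security policies, and the value is zero. We use two published facts. Almost every skew-symmetric matrix has a unique security policy, and a unique security policy has support of odd size (Brandl, 2017, Proposition 4 and Lemma 2).

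The second fact excludes principal kernels of even size. By the first fact and the argument for Lemma 2.1(ii), we may assume that every principal subgame has a unique security policy.

For a principal kernel on $I$ with policy $y$, let $p$ count the indices $i\notin I$ with $(Ay)_i\ge0$. Let $H_k(s)$ be the sum of $s^p$ over the principal kernels of size $k$. Counting principal subgames by their kernels, as in (5), gives

$$
\sum_{k\text{ odd}}(s-1)^kH_k=s^N-1 .
$$

For odd $k$, put $R_k=\sum_{l\ge k,\ l\text{ odd}}(1-s)^{l-k}H_l$. Then

$$
R_1=1+s+\dots+s^{N-1},\qquad R_k=H_k+(1-s)^2R_{k+2}.
$$

Induction gives $R_k\preceq(1-s)^{-k}$. The polynomial $(1-s)^2$ is its own reversal, so the same bound holds for $s^{N-k}R_k(1/s)$. By (4), $H_k(1)=R_k(1)\le U_k(N)$.

Every tournament has a unique security policy (Fisher and Ryan, 1992). In a regular tournament this policy is uniform, so every regular subtournament is a principal kernel.

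In the stated tournament, take a parity-alternating set of odd size $k$. The $i$th row of the corresponding subtournament has sum

$$
\sum_{l=1}^{k-i}(-1)^l-\sum_{l=1}^{i-1}(-1)^l=0,
$$

because $k-i$ and $i-1$ have the same parity. All $U_k(N)$ such sets therefore give regular subtournaments. ■

## 7. Conclusions and Future Directions

One coefficientwise inequality, Lemma 3.3, controls both the number of kernels of a zero-sum game and the risk of solving it by sampling. For square and nearly square games, a cotangent matrix turns all of these inequalities into equalities. This determines the largest number of kernels and the worst case of the SSP algorithm under uniform sampling, with ties broken by perturbation.

We have not determined whether $F_k(M,N)$ is always attained when $|M-N|\ge2$ and $3\le k<\min(M,N)$. The first such case is $(M,N,k)=(6,4,3)$. There the bound is 26, and Lemma 4.2 gives 24 when the four gaps between columns contain 2, 1, 2 and 1 rows. It would also be of interest to characterize the possible vectors $(f_1,f_2,\dots)$, and to find the worst game of a given size for prescribed non-uniform sampling distributions.

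## References

Bohnenblust, H. F., Karlin, S., Shapley, L. S., 1950. Solutions of discrete, two-person games. In: Contributions to the Theory of Games I. Princeton University Press, pp. 51–72.

Bopardikar, S. D., Borri, A., Hespanha, J. P., Prandini, M., Di Benedetto, M. D., 2013. Randomized sampling for large zero-sum games. Automatica 49 (5), 1184–1194.

Brandl, F., 2017. The distribution of optimal strategies in symmetric zero-sum games. Games and Economic Behavior 104, 674–680. arXiv:1611.06845.

Calafiore, G. C., 2026. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.

Campi, M. C., Garatti, S., 2008. The exact feasibility of randomized solutions of uncertain convex programs. SIAM Journal on Optimization 19 (3), 1211–1230.

Clarkson, K. L., 1993. A bound on local minima of arrangements that implies the upper bound theorem. Discrete & Computational Geometry 10, 427–433.

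Coregliano, L. N., Parente, R. F., Sato, C. M., 2019. On the maximum density of fixed strongly connected subtournaments. Electronic Journal of Combinatorics 26 (1).

Cosson, R., Massoulié, L., 2026. The value of random zero-sum games. arXiv:2601.07759.

Fisher, D. C., Ryan, J., 1992. Optimal strategies for a generalized "scissors, paper, and stone" game. American Mathematical Monthly 99 (10), 935–942.

Gale, D., 1963. Neighborly and cyclic polytopes. In: Proceedings of Symposia in Pure Mathematics 7. American Mathematical Society, pp. 225–232.

Gärtner, B., Welzl, E., 2001. A simple sampling lemma: Analysis and applications in geometric optimization. Discrete & Computational Geometry 25, 569–590.

Jonasson, J., 2004. On the optimal strategy in a random game. Electronic Communications in Probability 9, 132–139.

Kaplansky, I., 1945. A contribution to von Neumann's theory of games. Annals of Mathematics 46 (3), 474–479.

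Kendall, M. G., Babington Smith, B., 1940. On the method of paired comparisons. Biometrika 31, 324–345.

McMullen, P., 1970. The maximum numbers of faces of a convex polytope. Mathematika 17, 179–184.

Roberts, D. P., 2006. Nash equilibria of Cauchy-random zero-sum and coordination matrix games. International Journal of Game Theory 34 (2), 167–184.

Shapley, L. S., Snow, R. N., 1950. Basic solutions of discrete games. In: Contributions to the Theory of Games I. Princeton University Press, pp. 27–35.

Wagner, U., Welzl, E., 2001. A continuous analogue of the upper bound theorem. Discrete & Computational Geometry 26, 205–219.

Zhou, H., 2026. Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719.

## Appendix

*Proof of Lemma 2.1:* (i) Let $(y,z)$ be a saddle point of a subgame, with value $v$. Let $T(z)$ be the set of its rows with $(Az)_i=v$, and let $T(y)$ be the set of its columns with $(y'A)_j=v$. Genericity gives $|T(z)|\le|\operatorname{supp}z|$ and $|T(y)|\le|\operatorname{supp}y|$. Complementary slackness gives $\operatorname{supp}y\subseteq T(z)$ and $\operatorname{supp}z\subseteq T(y)$. Hence both inclusions are equalities, and the two supports have equal size.

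Holding $z$ fixed, we see that all security policies $y$ have the same support and the same set $T(y)$. Suppose that there are two of them. The line through them meets the set of security policies in a compact segment. Every inequality that is tight at an endpoint of this segment is tight along the whole line. The segment can therefore be extended, which is a contradiction. So $y$ is unique, and likewise $z$.

The pair $(y,z)$ is also a saddle point of the subgame on its supports. It is unique there by the same argument, so that subgame is a kernel.

(ii) Suppose that a sequence of matrices converges to $A$. Every limit of saddle points of their $(I,J)$ subgames is a saddle point of $A_{IJ}$. If $A_{IJ}$ is a kernel, compactness then shows that all saddle points of nearby $(I,J)$ subgames have full supports. For a generic matrix, the saddle point is unique by (i). ■

*Proof of (11):* For $x>0$, define

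$$
\psi_M(x)=\sum_{p=0}^{M-k}u_k(M-k-p)\,\mathbb 1\left\{x<\frac{u_k(p)}{u_k(M-k-p)}\right\}.
$$

Then

$$
\int_0^\infty\psi_M\psi_N\,dx=\sum_{p,q}\min\{u_k(p)\,u_k(N-k-q),\ u_k(M-k-p)\,u_k(q)\}.
$$

After the substitution $q\mapsto N-k-q$, this sum is $F_k(M,N)$. The first inequality in (11) is now the Cauchy–Schwarz inequality.

For the second, it suffices to show that $F_k(N,N)\le\frac{k+1}2U_k(N)^2$ for all $N\ge k$. Put $d=N-k$ and

$$
P_1(d)=\prod_{i=1}^k(d+2i-1),\qquad P_2(d)=(d+k)\prod_{i=1}^{k-1}(d+2i).
$$

By (7), $F_k(N,N)=2P_1(d)P_2(d)/(2k)!$. By (4), the number $2^{k-1}k!\,U_k(N)$ equals $P_2(d)$ for even $d$ and $P_1(d)$ for odd $d$. So there is a constant $\gamma_k>0$ such that

$$
\frac{F_k(N,N)}{U_k(N)^2}=\begin{cases}\gamma_k\,P_1(d)/P_2(d),& d\text{ even},\\ \gamma_k\,P_2(d)/P_1(d),& d\text{ odd}.\end{cases}
$$

The $k$ factors of $P_2$ are the averages of cyclically consecutive factors of $P_1$. The arithmetic–geometric mean inequality therefore gives $P_2\ge P_1$. Convexity of $x\mapsto1/x$ gives $(\ln P_2)'\le(\ln P_1)'$, so $P_2/P_1$ is nonincreasing on $[0,\infty)$. The displayed ratio is thus largest at $d=1$. There $F_k(k+1,k+1)=2(k+1)$ and $U_k(k+1)=2$, so the ratio equals $(k+1)/2$. ■
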